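# How slow is a slow signal? The worst-case commute time on band-limited patch-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Meyer model the patch-graph of a slowly varying signal by a thick path. They prove that its average commute time is at least $N^2$, up to logarithms, where $N$ is the number of patches. We determine how much of this bound extends to actual signals. Sample a trigonometric polynomial of degree at most $\beta$ at $N$ equispaced points. Assume that its patches are nonzero and not all collinear, and connect each normalized patch to its $\nu\asymp\ln N$ nearest neighbors. For every fixed patch size $d\ge 9$, we prove that the smallest possible average commute time is
$$N^{1+1/(2\beta)}(\ln N)^{O(1)},$$
uniformly in $\beta$. The lower bound holds for every patch size. The matching signal is explicit and depends on $N$. Its consecutive samples differ by a relative amount of at most $N^{-1/2}$. Thus a sinusoid plus a constant can already lower the exponent from $2$ to $3/2$. A degree of order $\ln N/\ln\ln N$ is necessary and sufficient to reach the commute time of a random graph, up to logarithmic factors.

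## 1. Introduction

**Problem statement and motivation.** Taylor and Meyer [10] explain the behavior of spectral embeddings of patches by comparing two graph models. Smooth parts of a signal are represented by the *slow graph*, in which $n$ and $n'$ are adjacent when $|n-n'|\le L$. Irregular parts are represented by the *fast graph*, an Erdős–Rényi graph of the same density. For $L\asymp \ln N$, they bound the average commute time of the first from below by a multiple of $(N/\ln N)^2$. Under a covariance assumption, they bound that of the second from above by a multiple of $N(\ln N)^2/\ln\ln N$.

The slow graph only joins patches that are close in time. An actual signal can return near a patch that it has already visited, and this creates further edges. We ask for the best lower bound that holds for all slowly varying signals once these edges are included. We measure slowness by bandwidth and work with trigonometric polynomials, from which the synthetic time-frequency signals of [10] are built.

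**Outline of our approach and results.** A signal of degree $\beta$ traces a curve in patch space that crosses a hyperplane through the origin at most $2\beta$ times. We deduce that a ball of radius $R$ in the resistance metric contains at most about $R^{2\beta}$ patches. This gives the lower bound $N^{1+1/(2\beta)}$, up to a fixed power of $\beta\nu\ln N$.

We then construct a signal whose curve passes through one region $2\beta$ times, at speeds in geometric progression. When $d\ge9$ and $\nu$ exceeds a constant multiple of $\beta$, each passage serves as an express lane for the slower ones. The resulting graph attains the exponent of the lower bound.

**Organization.** Section 2 fixes the notation. Section 3 treats two simple cases and describes the construction informally. Section 4 states the main result, and section 5 discusses its scope and earlier work. The lower bound is proved in appendix A, and the example is analyzed in appendix B.

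## 2. Preliminaries and notation

Let $N\ge3$, $d\ge2$, $1\le\nu<N$, and $h=2\pi/N$. A *signal* is a real trigonometric polynomial $f$ of period $2\pi$.

**Definition 1.** The *patches* of $f$ are
$$\mathbf x_n=\big(f(nh),f((n+1)h),\dots,f((n+d-1)h)\big),\qquad n\in\mathbb Z/N\mathbb Z .$$
The signal is *admissible* if its patches are nonzero and not all collinear. We then write $\mathbf y_n=\mathbf x_n/\|\mathbf x_n\|$ and $\rho(n,n')=\|\mathbf y_n-\mathbf y_{n'}\|$.

Admissibility only excludes the cases in which $\rho$ is undefined or the graph is decided by tie-breaking.

**Definition 2.** In the *patch-graph* $\Gamma$, each vertex $n$ *selects* the $\nu$ other vertices closest to it for $\rho$, with ties broken arbitrarily. Two vertices are adjacent if either selects the other. The edge has weight $w_{n,n'}=e^{-\rho(n,n')^2/\sigma^2}$, where $\sigma\ge1$. Loops of weight one may be added.

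This is the graph of [10], where a large $\sigma$ is recommended. We only use that the weights lie in $[e^{-4},1]$. The volume of $\Gamma$, which is the sum of its weighted degrees, satisfies $e^{-4}\nu N\le \operatorname{vol}\Gamma\le3\nu N$.

**Definition 3.** We denote by $\bar\kappa(f)$ the commute time of the random walk on $\Gamma$, averaged over pairs of distinct vertices. It is infinite if $\Gamma$ is disconnected.

The commute time between $o$ and $n$ equals $\operatorname{vol}\Gamma\cdot R_{\rm eff}(o,n)$, where $R_{\rm eff}$ is the effective resistance [2]. We use two standard facts [4]:
$$R_{\rm eff}(o,n)\le e^4\operatorname{dist}_\Gamma(o,n),\qquad 
\frac1{R_{\rm eff}(o,n)}=\min_{\varphi(o)=0,\ \varphi(n)=1}\ \sum_{\{i,j\}}w_{i,j}(\varphi(i)-\varphi(j))^2. \tag{1}$$
Here $\operatorname{dist}_\Gamma$ counts edges. Taking for $\varphi$ the indicator of $n$ gives $R_{\rm eff}(o,n)\ge1/\deg n$. By convexity,
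$$\bar\kappa(f)\ge N. \tag{2}$$

## 3. Warm up: a first look at actual signals

### 3.1. Patches without normalization

For the plain Euclidean distance, the slow graph predicts the correct lower bound.

**Proposition 1.** *Let $f$ be nonconstant, of degree at most $\beta<N/2$. If neighbors are selected using $\|\mathbf x_n-\mathbf x_{n'}\|$ and all weights equal one, then $\bar\kappa(f)\ge N^2/(2\pi^2\beta^2\nu^2)$.*

*Proof.* An edge selected by $n$ is no longer than $\max_{1\le j\le\nu}\|\mathbf x_{n+j}-\mathbf x_n\|$. Let $\bar{\mathbf x}$ be the mean patch. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_{\text{edges }\{n,n'\}}\|\mathbf x_n-\mathbf x_{n'}\|^2\le\nu^3\sum_n\|\mathbf x_{n+1}-\mathbf x_n\|^2\le\nu^3\beta^2h^2\sum_n\|\mathbf x_n-\bar{\mathbf x}\|^2 .$$
The eigenvalues $0=\mu_1\le\mu_2\le\cdots$ of the combinatorial Laplacian therefore satisfy $\mu_2\le\nu^3\beta^2h^2$. The average resistance is $\frac2{N-1}\sum_{k\ge2}\mu_k^{-1}\ge2/(N\mu_2)$, and the volume is at least $\nu N$. ∎

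### 3.2. A rapid oscillation

We now return to the normalized distance $\rho$.

**Proposition 2.** *If $f(t)=\cos kt$ and $\gcd(k,N)=1$, then $\bar\kappa(f)\ge N^2/(C\nu^2)$ for an absolute constant $C$.*

*Proof.* The patch $\mathbf x_n$ is the image of $(\cos knh,\sin knh)$ under an injective linear map. The $\mathbf y_n$ are thus distinct points of a great circle, and each edge spans at most $\nu$ places in their cyclic order. The cyclic distance from $o$ has energy at most $N\nu^3$. By (1), a vertex $j$ places away from $o$ is at resistance at least $j^2/(N\nu^3)$. Averaging gives the claim. ∎

### 3.3. Our plan of attack

This subsection is informal. Let $f>0$ and $u=f'/f$. After rescaling, the normalized patch centered at time $t$ is well described by the point
$$\big(u(t),\ a\,h\,u'(t)\big),\qquad a=\sqrt{(d^2-4)/60}.$$
Consecutive patches are spaced horizontally by $h|u'|$. Hence the distance of a patch from the horizontal axis is $a$ times the local spacing, as in a tiling of the hyperbolic half-plane.

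If $d\ge9$, then $a>1$. A patch on a sparsely sampled passage then selects its neighbors in time first, and patches on a denser passage afterwards. This is the wiring of a skip list [6].

For example, take $f(t)=2-2\cos t+N^{-1/2}$. The function $u$ descends through $[-1,1]$ in about $N$ samples and climbs back through it in about $N^{1/2}$ samples. Any two patches in this range are then about $N^{1/2}$ edges apart at most. With $2\beta$ passages, we will replace $N^{1/2}$ by $N^{1/(2\beta)}$.

## 4. The main result

**Theorem 1 (lower bound).** *There is an absolute constant $C$ with the following property. Let $f$ be admissible, of degree at most $\beta$, and put $M=2\beta\nu\ln N$. For every patch size $d\ge2$, every vertex $o$, and every $R\ge1$,*
$$\#\{n:R_{\rm eff}(o,n)\le R\}\le(M^CR)^{2\beta}. \tag{3}$$
*Moreover, $\bar\kappa(f)\ge M^{-C}N^{1+1/(2\beta)}$.*

**Theorem 2 (matching example).** *For each $d\ge9$ there is a constant $C=C(d)$ with the following property. Suppose that*
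$$N\ge C,\qquad 1\le\beta\le\frac{\ln N}{C\ln\ln N},\qquad C\beta\le\nu<N.$$
*Then the positive signal $f$ of degree $\beta$ defined in (7) is admissible and satisfies*
$$\bar\kappa(f)\le\nu\,N^{1+1/(2\beta)}(\ln N)^C,\qquad 
\max_n\left|\frac{f((n+1)h)}{f(nh)}-1\right|\le N^{-1/2}.$$

The proofs are in appendices A and B. In the regime of [10], the two bounds meet.

**Corollary.** *Fix $d\ge9$ and $\gamma>0$, and let $\nu=\lceil\gamma\ln N\rceil$. There is a constant $C$ such that, for all large $N$ and all integers $\beta\ge1$,*
$$(\ln N)^{-C}N^{1+1/(2\beta)}\le\inf_f\bar\kappa(f)\le(\ln N)^{C}N^{1+1/(2\beta)}.$$
*The infimum is over admissible signals of degree at most $\beta$. In particular, it is $N(\ln N)^{O(1)}$ if and only if $\beta=\Omega(\ln N/\ln\ln N)$.*

*Proof.* The lower bound follows from Theorem 1 if $\beta\le\ln N$, and from (2) otherwise. For the upper bound, let $\beta_0$ be the largest degree allowed by the second condition of Theorem 2. Apply that theorem with degree $\min(\beta,\beta_0)$. The condition on $\nu$ holds for large $N$, and $N^{1/(2\beta_0)}=(\ln N)^{O(1)}$. ∎

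The ordering suggested by the two models can therefore be reversed. The signal of Theorem 2 with $\beta=\beta_0$ has nearly constant patches, and its average commute time is $N^{1+o(1)}$. By Proposition 2, a tone that oscillates every few samples can have average commute time at least $N^{2-o(1)}$.

## 5. Discussion

### 5.1. Parameter selection

The condition $d\ge9$ covers the sizes $16$, $25$ and $32$ used for time series in [10]. Some condition is needed: when $d=2$ and the normalized patches are distinct, the proof of Proposition 2 applies.

The extremal signal depends on $N$, and its amplitude varies over many orders of magnitude. Proposition 1 shows that the shortcuts come from normalizing the patches. Our results do not contradict the estimates of [10] for the graph models. They show that a bound of order $N^2$ for normalized patches needs a hypothesis beyond small bandwidth and small relative variation.

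### 5.2. Related work

The closest result is the lower bound of [10] for the slow graph, which is proved with the Nash-Williams inequality. Our test functions play the role of its cutsets.

The later work that we know concerns random graphs. Von Luxburg, Radl and Hein [11] show that, on sufficiently well connected graphs built from independent samples, commute times are governed by the degrees. Sylvester [9] treats sparse Erdős–Rényi graphs. Sparse geometric graphs and band random graphs are studied in [7] and [1]. For arbitrary points in a fixed dimension $D$, the eigenvalue bound of Spielman and Teng [8] gives an average commute time of order at least $(N/\nu)^{2/D}$. This does not improve on (2) when $D\ge2$. We know of no earlier bound in terms of the degree of the signal.

Several tools are borrowed. The expansion of short delay vectors in discrete Legendre polynomials is due to Gibson, Farmer, Casdagli and Eubank [3]; we apply it to $\ln f$. The hierarchy of express lanes is that of Pugh's skip lists [6]. Testing a curve against a random hyperplane is classical [5], as is subdividing an interval according to the distance from the zeros of a polynomial.

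### 5.3. Open questions

We have not determined the exponent for $3\le d\le8$, or the exact powers of $\ln N$. Our example uses edges selected by only one endpoint, so it does not settle the case of mutual nearest neighbors.

## Appendix A. Proof of the lower bound

In this appendix $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le M^CY$. Put $\theta=1/(40\beta)$,
$$\mathbf x(t)=(f(t+jh))_{0\le j<d},\qquad \mathbf y(t)=\mathbf x(t)/\|\mathbf x(t)\|.$$

### A.1. Cutting the curve into nearly straight arcs

**Lemma A.1.** *Outside $\lesssim1$ intervals of length at most $2h$, the time circle can be divided into $\lesssim1$ closed intervals $A$, called arcs, with disjoint interiors and the following property. The function $\mathbf x$ does not vanish on $A$, and there is a vector $\mathbf e_A\ne0$ such that*
$$\|\mathbf y(t)-\mathbf y(t')-(t-t')\mathbf e_A\|\le\theta|t-t'|\,\|\mathbf e_A\|\qquad(t,t'\in A). \tag{4}$$

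*Proof.* We have $\mathbf y'=\mathbf W/\|\mathbf x\|^3$, where $\mathbf W=\|\mathbf x\|^2\mathbf x'-\langle\mathbf x,\mathbf x'\rangle\mathbf x$. Admissibility and analyticity imply $\mathbf W\not\equiv0$. Both $\mathbf x$ and $\mathbf W$ take values in one subspace of dimension at most $2\beta+1$. In an orthonormal basis of this subspace, their coordinates are trigonometric polynomials of degree at most $3\beta$.

Write each nonzero coordinate as $p(t)=e^{-3i\beta t}Q(e^{it})$ with $Q$ a polynomial. Let $Z$ consist of $0$ and the arguments of the nonzero roots of all these polynomials. Then $|Z|\le C\beta^2$, and
$$|p'/p|\le3\beta+\sum_{Q(z)=0}|e^{it}-z|^{-1}\le \frac{C\beta}{\operatorname{dist}(t,Z)}.$$
Summing squares gives the same bound for $\|\mathbf x'\|/\|\mathbf x\|$ and $\|\mathbf W'\|/\|\mathbf W\|$. Hence
$$\|\mathbf y''\|\le C\beta\|\mathbf y'\|/\operatorname{dist}(t,Z).$$

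Remove the times within $h$ of $Z$. Divide the rest into intervals whose length is at most a small multiple of $\theta/\beta$ times their distance to $Z$. This takes $O(|Z|\beta\theta^{-1}\ln N)$ intervals. Let $\mathbf e_A$ be a value of $\mathbf y'$ on $A$. Gronwall's inequality gives $\|\mathbf y'-\mathbf e_A\|\le\theta\|\mathbf e_A\|$ on $A$, and (4) follows by integration. ∎

Put $\delta_A=h\|\mathbf e_A\|$. A vertex $n$ is *interior* to $A$ if $nh\in A$ is at distance at least $4\nu h/\theta$ from both ends of $A$. Vertices interior to no arc are *exceptional*. There are $\lesssim1$ of them.

An *$A$-edge* is an edge selected by a vertex interior to $A$. Let $Y_A$ be the set of endpoints of $A$-edges, viewed as points of the sphere. Comparison with the next $\nu$ samples shows that an $A$-edge has length at most $2\nu\delta_A$. Together with (4), this gives:
$$\text{at most }\lesssim1+s/\delta_A\text{ of the $A$-edges have an endpoint in a given ball of radius }s. \tag{5}$$

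Let $Y_0$ consist of $\mathbf y_o$, the images of the ends of all arcs, and the endpoints of all edges selected by exceptional vertices. Then $|Y_0|\lesssim1$.

### A.2. Few arcs pass near a patch

**Lemma A.2.** *Suppose that $s_0:=\theta\operatorname{dist}(\mathbf y_n,Y_0)>0$. Then at most $2\beta$ arcs satisfy $\operatorname{dist}(\mathbf y_n,Y_A)<s_0$.*

*Proof.* Take such an arc and write $\mathbf e=\mathbf e_A$. It has an interior vertex $i$ with $\|\mathbf y_i-\mathbf y_n\|\le s_0+2\nu\delta_A$. Let $ih\pm T_\pm$ be the ends of $A$, and let $\mathbf p_\pm\in Y_0$ be their images. For either sign,
$$2\nu\delta_A\le\tfrac12\theta T_\pm\|\mathbf e\|,\qquad 
s_0\le\theta\big((1+\theta)T_\pm\|\mathbf e\|+\|\mathbf y_i-\mathbf y_n\|\big).$$
Thus $\|\mathbf y_i-\mathbf y_n\|\le2\theta T_\pm\|\mathbf e\|$, and (4) yields
$$\mathbf p_\pm-\mathbf y_n=\pm T_\pm(\mathbf e+\mathbf r_\pm),\qquad\|\mathbf r_\pm\|\le3\theta\|\mathbf e\|.$$

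On the unit sphere, $\langle\mathbf y_n,\mathbf p_\pm-\mathbf y_n\rangle\le0$ for both signs. It follows that $|\langle\mathbf y_n,\mathbf e\rangle|\le3\theta\|\mathbf e\|$. The projections of $\mathbf p_+$ and $-\mathbf p_-$ on $\mathbf y_n^\perp$ therefore make an angle of at most $2\arcsin\frac{3\theta}{1-3\theta}\le8\theta$.

Let $\mathbf g$ be a standard Gaussian vector in $\mathbf y_n^\perp$. With probability at least $1-8\theta/\pi$, the function $\langle\mathbf g,\mathbf x(t)\rangle$ has strictly opposite signs at the ends of $A$. If there were $2\beta+1$ such arcs, some $\mathbf g$ would work for all of them, since $(2\beta+1)8\theta/\pi<1$. A nonzero trigonometric polynomial of degree at most $\beta$ would then have $2\beta+1$ zeros, which is impossible. ∎

### A.3. Counting the vertices in a resistance ball

Let $R_{\rm eff}(o,n)\le R$ and $\mathbf y_n\notin Y_0$, and define $s_0$ as above. We claim that for every $0<s\le s_0$ there is an arc $A$ with
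$$\operatorname{dist}(\mathbf y_n,Y_A)<s\lesssim R\,\delta_A. \tag{6}$$

Some arc satisfies the first inequality, because $n$ is not exceptional. Among these arcs, choose $A$ with $\delta_A$ largest. If $\delta_A\ge s$, we are done. Otherwise consider
$$\varphi(i)=\big(1-\|\mathbf y_i-\mathbf y_n\|/s\big)_+ .$$
It equals $1$ at $n$ and $0$ at $o$. An edge along which $\varphi$ changes has an endpoint at distance less than $s$ from $\mathbf y_n$. It is therefore an $A'$-edge for an arc with $\delta_{A'}\le\delta_A$. By (1) and (5),
$$\frac1R\lesssim\sum_{A':\,\delta_{A'}\le\delta_A}\Big(1+\frac s{\delta_{A'}}\Big)\Big(\frac{2\nu\delta_{A'}}s\Big)^2\lesssim\frac{\delta_A}s .$$
This proves (6).

Apply (6) with $s=s_0$ to obtain an arc $A_1$, and put $s_1=\operatorname{dist}(\mathbf y_n,Y_{A_1})$. If $s_1>0$, apply (6) with $s=s_1$, and continue in this way. The $s_i$ decrease strictly, so the arcs are distinct. By Lemma A.2, we reach $s_k=0$ for some $k\le2\beta$.

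Let $\mathbf q_0\in Y_0$ and $\mathbf q_i\in Y_{A_i}$ be points nearest to $\mathbf y_n$. Then $\mathbf q_k=\mathbf y_n$, and
$$\|\mathbf q_i-\mathbf q_{i-1}\|\le2s_{i-1}/\theta\lesssim R\,\delta_{A_i}.$$
There are $\lesssim1$ choices for $\mathbf q_0$. Given $\mathbf q_{i-1}$, (5) leaves $\lesssim R$ choices for the pair $(A_i,\mathbf q_i)$. Each point of the sphere represents $\lesssim1$ vertices, since $\mathbf y$ is injective on each arc. Summing over $0\le k\le2\beta$, where $k=0$ accounts for $\mathbf y_n\in Y_0$, proves (3).

Finally, take $R=M^{-C}(N/2)^{1/(2\beta)}$ with $C$ as in (3). If $R\ge1$, at least half of all pairs have resistance greater than $R$, so $\bar\kappa(f)\ge e^{-4}\nu NR/2$. If $R<1$, then (2) gives $\bar\kappa(f)\ge NR$. Enlarging $C$ completes the proof of Theorem 1. ∎

## Appendix B. Proof of the upper bound

### B.1. The signal

Put
$$b=N^{1/(4\beta)},\qquad B=b^2,\qquad\ell_j=b^{-j}\quad(0\le j\le2\beta-1),\qquad\ell=\ell_{2\beta-1}.$$
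Thus $N\ell^2=B$ and $hB=2\pi\ell^2$. Define centers $\tau_k=\ell_k$ for $1\le k<\beta$, and $\tau_\beta=0$. Define widths $\eta_k=\ell_{\beta-1+k}$ for $1\le k\le\beta$. The signal is
$$f(t)=\prod_{k=1}^\beta\big(2-2\cos(t-\tau_k)+\eta_k^2\big). \tag{7}$$

Let $\Lambda=(\ln N)^K$, where $K=K(d)$ is chosen last. The restriction on $\beta$ in Theorem 2 ensures that $b\ge\Lambda$ and $\beta\le\ln N$. We use the following conventions.

- Constants $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d$, and not on $K$.
- $X\lesssim Y$ means $X\le(\ln N)^CY$.
- $X\ll Y$ means $X\lesssim\Lambda^{-1/2}Y$.

The last relation is used finitely many times. For $K$ and $N$ large, it makes $X/Y$ smaller than any constant that we need. We will show that the average graph distance in $\Gamma$ is $\lesssim\Lambda^2B$.

Let $u=f'/f$. We call $u(t)$ the *level* at time $t$. A maximal interval on which $u$ is monotone is a *strand*, which is *rising* or *falling*. For a level $c$, define
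$$r(c)=\min\big\{1+|c|,\ \operatorname{dist}(c,\text{critical values of }u)\big\},\qquad 
F(c)=\sqrt{\frac{1+|c|}{r(c)}}\ge1 .$$

**Lemma B.1.**

(a) *There are $\beta$ falling strands $S_0,\dots,S_{\beta-1}$ and $\beta$ rising strands $S_\beta,\dots,S_{2\beta-1}$. The levels at the two ends of a rising strand $S_j$ are $\pm(1+o(1))/\ell_j$.*

(b) *On $S_j$, at a noncritical level $c$,*
$$\frac{(|c|+1/\ell_j)^2}{F(c)}\lesssim|u'|\lesssim(|c|+1/\ell_j)^2,\qquad 
\Big|\frac{d\ln|u'|}{dc}\Big|=\frac{|u''|}{u'^2}\lesssim\frac1{r(c)} .$$

(c) *On a rising strand $S_j$ we have $u'\le C\ell_j^{-2}$. Where $|u|\le3/(4\ell_j)$, we also have $u'\asymp\ell_j^{-2}$ and $|u''|/u'^2\le C\ell_j$.*

(d) *For all $t$,*
$$|u(t)|\le C\beta/\ell,\qquad\sup_{|t'-t|\le dh}|u''(t')|\le C\beta|u'(t)|/\ell+C|u(t)|^3 .$$
*If $|u'(t)|=O\big(h(1+|u(t)|)^3\big)$, then $t$ is within $O(h)$ of a critical point.*

*Proof.* Write $u=\sum_ku_k$ according to (7). With $\omega=t-\tau_k$ and $s^2=2-2\cos\omega$,
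$$u_k=\frac{2\sin\omega}{s^2+\eta_k^2},\qquad u_k'=\frac{2(\eta_k^2\cos\omega-s^2)}{(s^2+\eta_k^2)^2}.$$
Let $\Delta(t)=\min_k(|t-\tau_k|+\eta_k)$, with distances taken on the circle. This function is 1-Lipschitz and at least $\ell$. Differentiation gives
$$|u^{(i)}|\le C\beta\Delta^{-i-1}\qquad(i=0,1,2). \tag{8}$$

Call $\{|t-\tau_k|\le2\eta_k\}$ the $k$th *core*. Outside it, $u_k'\le-|t-\tau_k|^{-2}/C$. Hence $u'\le-\Delta^{-2}/C$ outside all cores.

Distinct centers are at least $\ell_{\beta-1}\ge b\eta_k$ apart. On $[-2,2]$, the function $\xi\mapsto\eta_ku(\tau_k+\eta_k\xi)$ therefore differs from $2\xi/(1+\xi^2)$ by at most $C\beta/b\ll1$, together with its first two derivatives. Each core thus contains exactly two critical points, with a rising strand between them. In the $k$th core, call this strand $S_{\beta-1+k}$. For $1\le j<\beta$, let $S_j$ be the falling strand between $\tau_{j+1}$ and $\tau_j$, and let $S_0$ be the remaining one. This proves (a) and (c).

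Call the times within $\eta_k/10$ of a critical point $t_*$ of the $k$th core a *fold*. The same approximation gives
$$|u'|\ge\Delta^{-2}/C\quad\text{outside the folds}. \tag{9}$$
On a fold, it gives
$$\Delta\asymp\eta_k,\quad|u|\asymp\eta_k^{-1},\quad|u''|\asymp\eta_k^{-3},\quad|u'|\asymp\frac{|t-t_*|}{\eta_k^3},\quad|u-u(t_*)|\asymp\frac{|t-t_*|^2}{\eta_k^3}. \tag{10}$$
Since $h\ll\ell$, the inequalities in (d) follow from (8)–(10). The last hypothesis in (d) implies $|u'|\lesssim h\Delta^{-3}\ll\Delta^{-2}$. So $t$ lies on a fold, and (10) gives $|t-t_*|=O(h)$.

For (b), we first show that on $S_j$
$$|u|+1/\ell_j\lesssim1/\Delta\lesssim|u|+1/\ell_j. \tag{11}$$
The left inequality follows from (8) and $\Delta\le C\ell_j$. The right one is clear on rising strands.

On a falling strand, we may assume that $\Delta$ is less than a small multiple of $\ell_j/\beta$. The nearest center then contributes at least $1/(C\Delta)$ to $u$ in absolute value. If $j=0$, all centers contribute with the same sign. If $j\ge1$, those on the same side of $t$ do, and the others contribute at most $C\beta/\ell_j$ in total. This proves (11).

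Finally, (9) and (10) give $|u'|\ge\Delta^{-2}/(CF(u))$. With (8) and (11), this gives the bounds on $|u'|$. It also gives $|u''|/u'^2\lesssim\Delta F^2\lesssim1/r$. ∎

### B.2. The geometry of the patch-set

Attach to vertex $n$ its central time $t_n=(n+\frac{d-1}2)h$, and set
$$U_n=u(t_n),\qquad V_n=hu'(t_n),\qquad z_n=(U_n,aV_n),\qquad a=\sqrt{(d^2-4)/60}>1.$$
We say that $n$ has level $U_n$ and lies on the strand containing $t_n$. Our error terms are
$$\varepsilon=\beta h/\ell\lesssim\ell/B,\qquad\zeta(c)=h^2(1+|c|)^3.$$

**Lemma B.2.** *If $\rho(n,n')\le\rho(n,n'')$, then*
$$|z_{n'}-z_n|\le(1+C\varepsilon)|z_{n''}-z_n|+C\varepsilon|V_n|+C\zeta(U_n). \tag{12}$$
*Moreover, for every interval $I$ and every $v>0$,*
$$\#\{n:U_n\in I,\ |V_n|\ge v\}\le C\beta(1+|I|/v). \tag{13}$$

*Proof.* Let $i$ run over the $d$ offsets $-\frac{d-1}2,\dots,\frac{d-1}2$. The vectors $P_1=(i)_i$ and $P_2=\frac12\big(i^2-\frac{d^2-1}{12}\big)_i$ are orthogonal and have mean zero. Their norms are $\alpha$ and $a\alpha$, where $\alpha^2=d(d^2-1)/12$.

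Let $\boldsymbol\xi_n$ be the vector $(\ln f(t_n+ih))_i$ minus its mean. Taylor's formula and Lemma B.1(d) give
$$\boldsymbol\xi_n/h=U_nP_1+V_nP_2+O\big(\varepsilon|V_n|+\zeta(U_n)\big),\qquad\|\boldsymbol\xi_n\|\le C\varepsilon .$$
We have $\mathbf y_n=G(\boldsymbol\xi_n)$, where $G(\boldsymbol\xi)=e^{\boldsymbol\xi}/\|e^{\boldsymbol\xi}\|$ and the exponential is taken entrywise. On vectors of mean zero, the derivative of $G$ at the origin is $d^{-1/2}$ times the identity. Hence
$$\sqrt d\,\rho(n,n')=(1+O(\varepsilon))\|\boldsymbol\xi_n-\boldsymbol\xi_{n'}\|.$$
Also $|V_{n'}|\le|V_n|+|z_n-z_{n'}|$, and $\zeta$ is $C\varepsilon^2$-Lipschitz on the range of $u$. Therefore
$$\Big|\frac{\sqrt d}{h\alpha}\rho(n,n')-|z_n-z_{n'}|\Big|\le C\varepsilon\big(|z_n-z_{n'}|+|V_n|\big)+C\zeta(U_n).$$
Applying this to $n'$ and $n''$ gives (12).

For (13), consider the set of times at which $u\in I$ and $h|u'|\ge v$. Its boundary points are zeros of $f'-cf$, with $c$ an end of $I$, or of $h(f''f-f'^2)\pm vf^2$. These are nonzero trigonometric polynomials of degree at most $2\beta$. The set therefore has $O(\beta)$ components, each of length at most $h|I|/v$. ∎

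Given $n''\ne n$, call $n'\ne n$ a *rival* if $\rho(n,n')\le\rho(n,n'')$. In particular, $n''$ is a rival. Whatever the tie-breaking rule, either $n$ selects $n''$, or it selects $\nu$ other rivals. We take the constant in Theorem 2 so large that $\nu$ exceeds each bound of the form $C\beta$ below.

**Lemma B.3.** *Every vertex $n$ is adjacent to $n+1$.*

*Proof.* Take $n''=n+1$. By Taylor's formula, Lemma B.1(d) and (12), every rival satisfies
$$|z_{n'}-z_n|\le(1+C\varepsilon)|V_n|+C\zeta(U_n).$$

Suppose that $|V_n|\ge C_1\zeta(U_n)$, for a large constant $C_1$. Since $a>1$, the right side is then at most $\frac{1+a}2|V_n|$. Every rival has $|V_{n'}|\ge\frac{a-1}{2a}|V_n|$, and (13) leaves at most $C\beta$ rivals.

Otherwise $|V_{n'}|$ and $|U_{n'}-U_n|$ are $O(\zeta(U_n))$. Since $\zeta(U_n)\le C\varepsilon^2(1+|U_n|)$, we get $|V_{n'}|=O(\zeta(U_{n'}))$. By Lemma B.1(d), $t_{n'}$ is within $O(h)$ of one of the $2\beta$ critical points. Again there are at most $C\beta$ rivals. ∎

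### B.3. Moving between strands

A strand $S$ is *steady* on an interval $I$ of levels, with *step* $v$, if $u(S)\supset I$ and $v\le h|u'|\le1.1v$ on $S\cap u^{-1}(I)$. Let $S[c]$ denote a vertex of $S$ whose level is closest to $c$. If $S$ is steady on $[c-2v,c+2v]$ with step $v$, this level is within $0.55v$ of $c$.

**Lemma B.4.** *Let $S,S'$ be both rising or both falling. Suppose that they are steady on $[c-10av',c+10av']$, with steps $v\le v'\le1$, and that $\varepsilon v'+\zeta(c)\ll v$. Then*
$$\operatorname{dist}_\Gamma(S[c],S'[c])\le Cv'/v .$$

*Proof.* We treat rising strands. For falling ones, replace $V$ by $-V$.

We build a path from $S'[c]$ whose vertices satisfy $0.9v\le V_n\le1.1v'$ and $|U_n-c|\le3av'$, until it reaches $S$. At such a vertex $n$ not on $S$, take $n''=S[U_n]$. By (12), every rival satisfies
$$|z_{n'}-z_n|\le|z_{n''}-z_n|+0.01v.$$

If $V_n\ge8v$, then
$$|z_{n''}-z_n|\le a\sqrt{(V_n-v)^2+(0.55v)^2}\le a(V_n-0.97v).$$
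All rivals therefore have $V_{n'}\ge0.9v$ and $|U_{n'}-U_n|\le aV_n$. By (13), at most $C\beta$ of them have $V_{n'}>V_n/2$, and $n''$ is not one of these. Hence $n$ selects a rival with $0.9v\le V_{n'}\le V_n/2$. We move to that rival.

If $V_n<8v$, then $|V_n-V_{n''}|\le V_n-0.7v$, and so $|z_{n''}-z_n|\le a(V_n-0.15v)$. All rivals have $V_{n'}\ge0.1v$ and $|U_{n'}-U_n|\le8av$. There are at most $C\beta$ of them, so $n$ selects $n''$. We move to $n''$ and stop.

Each move of the first kind at least halves $V_n$. These moves change the level by at most $2.2av'$ in total, so the conditions on the path are maintained. We reach $S$ after $O(1+\ln(v'/v))$ moves, at a level within $4av'$ of $c$. By Lemma B.3, we can then walk along $S$ to $S[c]$ in $O(v'/v)$ moves. ∎

**Lemma B.5.** *Let $w\le1$. Suppose that rising and falling strands both meet the levels $I=[c-w,c+w]$, and that every strand meeting $I$ is steady on $I$. Let $v$ be the larger of the smallest rising step and the smallest falling step. If $\zeta(c)\ll v\ll w$, then some edge joins a rising strand to a falling strand, with both levels within $Cv$ of $c$.*

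*Proof.* Say that $v$ is the smallest rising step, attained on $S$; the other case is symmetric. Let $S'$ be a falling strand of step at most $v$. Take $n=S[c]$ and $n''=S'[c]$. By (12), all rivals have levels within $Cv$ of $c$, and hence in $I$. Rivals on rising strands have $V_{n'}\ge v$, so there are at most $C\beta$ of them. Thus $n$ selects a rival on a falling strand. ∎

### B.4. Routing to a common vertex

Let $o=S_{2\beta-1}[0]$ and $q(c)=|c|+1/\ell_{\beta-1}$. Call a level $c$ *ordinary* if
$$|c|\le\frac1{\Lambda\ell}\qquad\text{and}\qquad r(c)\ge\Lambda\ell^2q(c)^2. \tag{14}$$
Note that $q(c)\ge1+|c|$, and that the first condition implies $\ell q(c)\le2/\Lambda$. In particular, $0$ is ordinary.

**Lemma B.6.** *If $c$ is ordinary and the strand $S$ attains the level $c$, then*
$$\operatorname{dist}_\Gamma(S[c],o)\lesssim B\,(F(c)+|c|).$$

*Proof.* Write $q,r,F$ for the values at $c$. Put $w=\Lambda^{1/2}\ell^2q^2$ and $I=[c-2w,c+2w]$. Then $w\ll1$ and $w\ll r$. By Lemma B.1(b), every strand meeting $I$ is steady on $I$, with step $v\gtrsim h(1+|c|)^2/F$.

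Condition (14) gives $\ell F\ll1$. Consequently, for each such step,
$$\varepsilon BF\ll1,\qquad\zeta(c)/v\lesssim hF/\ell\ll1. \tag{15}$$
The error hypothesis of Lemma B.4 therefore holds at these levels whenever the ratio of the two steps is $\lesssim BF$.

*Step 1: the falling strands.* By periodicity, some falling strand attains $c$. All falling steps on $I$ are $\lesssim hq^2\ll w$. List the falling strands meeting $I$ by increasing index, and apply Lemma B.1(b).

- If $|c|\le1/\ell_{\beta-1}$, the list contains all of $S_0,\dots,S_{\beta-1}$, by Lemma B.1(a). Consecutive steps differ by a factor $\lesssim BF$.
- Otherwise, all steps in the list differ by a factor $\lesssim F$.

In both cases, the last strand $S_*$ of the list has step $\gtrsim hq^2/F$. Applying Lemma B.4 at most $\beta$ times gives
$$\operatorname{dist}_\Gamma(S'[c'],S_*[c'])\lesssim BF \tag{16}$$
for every strand $S'$ in the list and every $c'$ with $|c'-c|\le w$.

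*Step 2: reaching a rising strand.* Let $j\ge\beta$ be least with $1/\ell_j\ge2q$. It exists because $\ell q\le2/\Lambda$, and it satisfies $1/\ell_j\le2bq$. The strand $S_j$ meets $I$, with step
$$\lesssim hBq^2=2\pi\ell^2q^2\ll w.$$
Lemma B.5 gives an edge from a falling vertex of level $c^-$ to a rising vertex of level $c^+$, with $|c^\pm-c|\lesssim hBq^2$.

Suppose that $S$ is falling. Go from $S[c]$ to $S_*[c]$ by (16). Walk along $S_*$ to $S_*[c^-]$, which takes $\lesssim BF$ moves. Use (16) again to reach the edge, and cross it. If $S$ is rising, simply put $c^+=c$. In either case, after $\lesssim BF$ moves we are at a vertex $S_i[c^+]$, where $i\ge\beta$, $S_i$ attains $c^+$, and $|c^+-c|\le w$.

*Step 3: the rising strands.* Suppose that $i<2\beta-1$. Since $|c^+|\le2/\ell_i$, Lemma B.1(c) shows that $S_{i+1}$ is steady on $J=[c^+-10av',c^++10av']$, with step
$$v'\asymp hB/\ell_i^2\le C/B.$$
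The strand $S_i$ is also steady on $J$, with a smaller step:

- If $|c^+|\le1/(2\ell_i)$, this follows from Lemma B.1(c). The ratio of the steps is $O(B)$.
- Otherwise $1/\ell_i\le2q$, so $v'\ll w$ and $J\subset I$. The ratio is $\lesssim BF$ by Lemma B.1(b).

Lemma B.4 takes us to $S_{i+1}[c^+]$ in $\lesssim BF$ moves. After at most $\beta$ repetitions we reach $S_{2\beta-1}[c^+]$. Between levels $c^+$ and $0$, this last strand has $hu'\asymp h/\ell^2\asymp1/B$. We walk along it to $o$ in $O(B(1+|c|))$ moves. ∎

### B.5. Averaging

Let $g(t)$ be the graph distance to $o$ from the vertex whose central time is nearest to $t$. The average distance to $o$ is $\frac1{2\pi}\int g\,dt$. If $t\in S$, then $S[u(t)]$ is one of the two vertices next to $t$ in time. When $u(t)$ is ordinary, Lemmas B.3 and B.6 therefore give
$$g(t)\lesssim B\big(F(u(t))+|u(t)|\big)\lesssim B/\ell. \tag{17}$$

By Lemma B.1(b), the image of $dt$ under $u$ has density $\lesssim F(c)/(1+|c|)^2$. The ordinary levels contribute to $\int g\,dt$ an amount
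$$\lesssim B\int_{\rm ordinary}\frac{(F+|c|)F}{(1+|c|)^2}\,dc\le B\int_{\rm ordinary}\frac{dc}{r(c)}\lesssim B.$$
The last step uses that there are $2\beta$ critical values, and that ordinary levels satisfy $r\ge1/N$ and $|c|\le N$.

We next bound the measure of the remaining times. If $|u|>1/(\Lambda\ell)$, then (8) gives $\Delta\lesssim\Lambda\ell$. These times have measure $\lesssim\Lambda\ell$.

At any other level that is not ordinary, $r(c)<\Lambda\ell^2q(c)^2<1$. Thus $r(c)=|c-c_*|$ for a critical value $c_*$, and $q(c)\asymp|c_*|$ by Lemma B.1(a). For each $c_*$, the corresponding times have measure
$$\lesssim\int_0^{C\Lambda\ell^2c_*^2}\frac{\sqrt{|c_*|/x}}{c_*^2}\,dx\lesssim\Lambda\ell.$$

The times whose level is not ordinary thus have total measure $\lesssim\Lambda\ell$. Each of them lies within $\lesssim\Lambda\ell$ of a time whose level is ordinary. By Lemma B.3 and (17), they satisfy
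$$g(t)\lesssim\Lambda\ell/h+B/\ell\lesssim\Lambda B/\ell.$$
Their contribution to $\int g\,dt$ is therefore $\lesssim\Lambda^2B$.

By the triangle inequality, the average graph distance between two vertices is $\lesssim\Lambda^2B$. Using (1) and $\operatorname{vol}\Gamma\le3\nu N$, we obtain
$$\bar\kappa(f)\lesssim\Lambda^2\nu\,N^{1+1/(2\beta)}.$$

Finally, $|\ln f(t+h)-\ln f(t)|\le C\beta h/\ell\ll N^{-1/2}$, which gives the bound on consecutive samples. The signal is admissible: if its positive patches were all collinear, the samples would form a periodic geometric sequence and would be constant. This is impossible for a nonconstant signal of degree $\beta<N/2$. Theorem 2 follows. ∎
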